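# Multiscale Partial Averaging in Federated Learning: Near-Optimal Latency, Bandwidth, and Sample Cost at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial model averaging replaces one large synchronization by many small ones. Its original analysis gives the same rate as periodic averaging and leaves open what the extra messages buy. We answer this question for smooth convex objectives. Suppose that $m$ workers use $N$ rounds, average $V$ numbers in total, and compute $K$ stochastic gradients each. We give an algorithm whose error is

$$O\left(\frac{LB^2}{N^2}+\frac{S^2B^2\log^6 N}{V^2}+\frac{\sigma B}{\sqrt{mK}}\right).$$

Here $L$ is the smoothness constant, $B$ the distance to a minimizer, and $\sigma^2$ the gradient variance. The constant $S$ is the trace of the square root of the Hessian, or its block analogue. Each resource appears in one term only, and there is no explicit dependence on the dimension or on data heterogeneity. We prove matching lower bounds, up to the logarithmic factor, for zero-respecting block protocols. When $V$ is small compared with the dimension, the bandwidth term is necessary for arbitrary protocols.

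## 1 Introduction

Distributed training pays for communication rounds, for the numbers sent in those rounds, and for stochastic gradients. Periodic averaging ties the first two costs together, because every round carries all $d$ parameters. With $R$ such rounds, a method that benefits statistically from many workers has a worst-case error term of order $LB^2/R^2$, up to logarithms (Woodworth et al. 2021).

Lee et al. (2022) separated the two costs. Their algorithm averages one of $\tau$ blocks in each iteration, so it sends the same volume as FedAvg in $\tau$ times as many messages. Staggered synchronization is now used in large-model training (Douillard et al. 2025). Lee et al. observed better accuracy, but their bound has the same order as that of FedAvg. They left the trade-off between latency and statistical efficiency open.

Random sketching is known to save bandwidth when the Hessian spectrum decays. For non-quadratic objectives, however, the known sketched gradient methods either give up acceleration or can pay a factor $\sqrt d$. Sketching a stochastic gradient also discards most of it, which inflates the statistical error. The dimension-free accelerated bound of Yue et al. (2023b) concerns quadratics with exact gradients.

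We show that none of these losses is necessary. Our workers partially average their *accumulated updates* at every dyadic time scale. Short sums are averaged often, on few coordinates, and long sums are averaged rarely, on many. The analysis charges the sampling error of a long sum only to the curvature of a Moreau envelope, which is much flatter than the objective.

**Contributions** –

1. We give a single-loop algorithm that keeps the round and sample complexity of synchronous accelerated SGD, up to absolute constants, while averaging $\tilde O(S/\sqrt L)$ numbers per round on average (Theorems 1 and 2). The objective need not be quadratic, and the data may be arbitrarily heterogeneous.
2. We identify how often a block should be averaged. The right measure is the diagonal block of the square root of the Hessian. It never exceeds the square root of the block smoothness constant, which governs accelerated coordinate descent, and it can be polynomially smaller.
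3. We prove that all three terms are necessary (Theorem 3). For convex objectives this determines the latency trade-off up to logarithms.

## 2 Background

**Federated Optimization** – We minimize

$$F(x)=\frac1m\sum_{i=1}^m F_i(x),\qquad x\in\mathbb R^d,$$

where worker $i$ can sample stochastic gradients of $F_i$. The coordinates are divided into blocks $c=1,\dots,n$, of sizes $d_c$ and with coordinate projections $P_c$. A block may be a layer, a channel, or a single parameter.

**Three Costs** – In a *round*, every worker submits a list of numbers and receives the averaged list. The *volume* is the total length of one worker's lists. We write $N$ for the number of rounds, $V$ for the volume, and $K$ for the number of stochastic gradients per worker. The workers share a random seed.

**Masks** – A *block mask* with probabilities $q_c\in(0,1]$ is

$$\mathcal C=\sum_c \frac{b_c}{q_c}P_c,\qquad b_c\sim\mathrm{Bernoulli}(q_c)\ \text{independently}.$$

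If worker $i$ holds $v^i$, then computing $\frac1m\sum_i\mathcal Cv^i$ requires averaging only the selected blocks. A *Gaussian mask* of size $k$ is $\mathcal C=\frac1k\sum_{l=1}^k a_la_l^\top$ with independent $a_l\sim\mathcal N(0,I)$. It requires averaging $k$ inner products.

## 3 Multiscale Partial Averaging Framework

Let $N=2^D$ with $D\ge1$. The *level* $j(r)$ of a round $1\le r<N$ is the largest $j$ such that $2^j$ divides $r$. Round $r$ separates the integer intervals

$$I_r^-=(r-2^{j(r)},\,r],\qquad I_r^+=(r,\,r+2^{j(r)}].$$

As $r$ ranges over level $j$, these are the left and right halves of the dyadic intervals of length $2^{j+1}$.

Fix $\delta_0,\dots,\delta_{D-1}>0$ with $\sum_j\delta_j\le\frac12$, and define

$$A_t=\frac{t(t+1)}2,\qquad W_r=\sum_{t\in I_r^+}t,\qquad w_r=\delta_{j(r)}A_r,\qquad \theta_j=1+2\sum_{j'>j}\delta_{j'}.$$

Set $\Lambda_0=w_0=0$ and

$$\Lambda_t=(\Lambda_{t-1}-w_{t-1})+t+\sum_{r:\,t\in I_r^+}\frac{t\,w_r}{W_r}.\tag{1}$$

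> **Algorithm 1: Multiscale partial averaging**
>
> **Input:** initial point $x_0$, learning rate $\eta$, batch size $h$, and a mask distribution for each level.
>
> **For** $t=1,\dots,N$:
>
> 1. Every worker forms
> $$y_t=\frac1{\Lambda_t}\Big[(\Lambda_{t-1}-w_{t-1})x_{t-1}+t\,x_0+\sum_{r:\,t\in I_r^+}\frac{t\,w_r}{W_r}\,p_r\Big].$$
> 2. Worker $i$ computes the mean $g_t^i$ of $h$ stochastic gradients at $y_t$.
> 3. With a fresh level-$0$ mask $\mathcal C_t'$, set
> $$x_t=y_t-8\eta\cdot\frac1m\sum_i\mathcal C_t'g_t^i.$$
> 4. If $t<N$, use a fresh level-$j(t)$ mask $\mathcal C_t$ to set the *anchor*
> $$p_t=x_t-\frac{\eta\,\theta_{j(t)}W_t}{w_t}\cdot\frac1m\sum_i\mathcal C_t\sum_{r\in I_t^-}r\,g_r^i.$$
>
> **Return** $x_N$.

Steps 3 and 4 share one round, and $K=Nh$. Every worker knows $x_t$, $y_t$ and $p_t$, while the gradient sums stay local. A worker stores $O(\log N)$ vectors.

The intervals $I_r^-$ with $t\in I_r^+$ partition $\{1,\dots,t-1\}$. Step 1 therefore reassembles the weighted gradient sum used by Nesterov's method. It departs from that method in two ways.

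First, each masked sum is attached to the iterate at which it was drawn, and its weight $w_r$ is released gradually over $I_r^+$. In the analysis the mask then meets only the *average* of the next $2^{j(r)}$ tangent planes of $F$.

Second, the coefficients $\theta_j$ are larger at finer levels. This produces a negative term at every scale, which cancels the sampling error at that scale.

## 4 Convergence Analysis

### 4.1 Preliminaries

**Notations** – Write $H(x)=\nabla^2F(x)$. Matrix norms are operator norms. For $\nu>0$, define the block ridge leverage and the effective dimension by

$$\ell_c(\nu)=\sup_x\big\|P_cH(x)(H(x)+\nu I)^{-1}P_c\big\|,\qquad d_{\rm eff}(\nu)=\sup_x\operatorname{tr}\big[H(x)(H(x)+\nu I)^{-1}\big].$$

Let $s_c>0$ be constants with

$$s_c\ge\sup_x\big\|P_cH(x)^{1/2}P_c\big\|,\qquad\text{and set}\quad S=\sum_c d_cs_c.\tag{2}$$

All proofs are in the Appendix.

### 4.2 Convergence Analysis for Convex Objectives

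**Assumptions** –

1. Convexity and smoothness: $F$ is $C^2$ and $0\preceq H(x)\preceq LI$ for all $x$.
2. Unbiased gradients: given the past, the stochastic gradients of a round are independent, and those of worker $i$ have mean $\nabla F_i$ at the query point.
3. Bounded variance: each has conditional variance at most $\sigma^2$.

We assume nothing about the convexity, smoothness, or similarity of the individual $F_i$. One analysis therefore covers IID and non-IID data.

**Theorem 1.** *Under Assumptions 1–3, let $\eta\le 1/(16L)$ and $\nu_j=1/(2\eta4^j)$. Suppose that the level-$j$ masks are either*

- *block masks with $q_{c,j}\ge\min\{1,\,8\ell_c(\nu_j)/\delta_j^2\}$, or*
- *Gaussian masks of size $k_j\ge 24\,d_{\rm eff}(\nu_j)/\delta_j^2$.*

*Then for every $z\in\mathbb R^d$,*

$$\mathbb E F(x_N)-F(z)\le\frac{\|x_0-z\|^2}{\eta N^2}+\frac{8\eta N\sigma^2}{mh}.\tag{3}$$

**Remark 1.** Up to absolute constants, (3) is the guarantee of accelerated minibatch SGD with full averaging in every round (Lan 2012). The masks do not appear in it.

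### 4.3 Communication Cost

**Theorem 2.** *Under Assumptions 1–3, suppose $F$ has a minimizer within distance $B$ of $x_0$, with value $F^\*$. Given $V>0$, set*

$$\delta_j=\frac1{2D},\qquad q_{c,j}=\min\{1,\,24D^22^js_c\sqrt\eta\},\qquad \eta=\min\left\{\frac1{16L},\ \Big(\frac{V}{36D^3NS}\Big)^2,\ \frac{B}{\sigma}\sqrt{\frac{mh}{8N^3}}\right\}.$$

*Then Algorithm 1 has expected volume at most $V$, and*

$$\mathbb E F(x_N)-F^*\le\frac{16LB^2}{N^2}+\frac{(36D^3SB)^2}{V^2}+\frac{6\sigma B}{\sqrt{mK}}.\tag{4}$$

*If $S$ is instead any upper bound on $\sup_x\operatorname{tr}H(x)^{1/2}$, then Gaussian masks of size $k_j=\lceil72D^22^jS\sqrt\eta\rceil$ give (4) with volume at most $3V+2N$.*

**Remark 2.** (linear speedup) For $\varepsilon\le LB^2$, a single run reaches error $\varepsilon$ with

$$N=O\Big(\sqrt{\frac{LB^2}{\varepsilon}}\Big),\qquad V=O\Big(\frac{SB}{\sqrt\varepsilon}\log^3N\Big),\qquad K=O\Big(N+\frac{\sigma^2B^2}{m\varepsilon^2}\Big).$$

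**Remark 3.** (the constant $S$) Let $L_c=\sup_x\|P_cH(x)P_c\|$ be the block smoothness constant. For unit vectors $e$ we have $e^\top H^{1/2}e\le(e^\top He)^{1/2}$, so the supremum in (2) is at most $\sqrt{L_c}$.

If $H(x)\preceq M$ for a fixed matrix $M$, then $H(x)^{1/2}\preceq M^{1/2}$. Single-coordinate blocks then give $S=\operatorname{tr}M^{1/2}$ without any change of basis. Gaussian masks need no dominating matrix, so the Hessian eigenvectors may rotate arbitrarily with $x$.

**Remark 4.** (bounded trace) Let $T=\sum_cd_cL_c$. Use $\ell_c(\nu)\le L_c/\nu$ in Theorem 1, with $\delta_j=2^{-(D-1-j)/4}/13$ and $\eta=2B^2/(\varepsilon N^2)$. Level $j$ then has volume $O(\eta TN^{3/2}2^{j/2})$. The total is $O(TB^2/\varepsilon)$ with no logarithm, for $N$ and $K$ as in Remark 2.

**Remark 5.** (hard budgets and bits) The masks can be drawn in advance and conditioned on having volume at most $2V$. By Markov's inequality this at most doubles the bound (4).

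Suppose also that stochastic gradients have norm at most $G$. Round their entries without bias to multiples of $\gamma=\varepsilon/(B\sqrt d)$. This adds at most $\varepsilon^2/B^2$ to $\sigma^2$, and hence $O(\varepsilon)$ to (4). With block masks, every transmitted number is then a known multiple of an integer of magnitude at most $mNK(1+G/\gamma)$. Logarithmically many bits per number therefore suffice.

### 4.4 Convergence Analysis for Strongly Convex and Non-Convex Objectives

Let $F^\nu(x)=\min_z\{F(z)+\frac\nu2\|z-x\|^2\}$ denote the Moreau envelope, and let $\Delta\ge F(x_0)-\inf F$.

**Corollary 1.** *Under Assumptions 2 and 3, restarting Algorithm 1 gives the following.*

*(a) If $\mu I\preceq H(x)\preceq LI$ with $\mu>0$, then expected error $\varepsilon\le\Delta/2$ is reached with*

$$N=O\Big(\sqrt{\frac L\mu}\log\frac\Delta\varepsilon\Big),\qquad V=O\Big(\frac S{\sqrt\mu}\log^3\frac{2L}\mu\,\log\frac\Delta\varepsilon\Big),\qquad K=O\Big(N+\frac{\sigma^2}{m\mu\varepsilon}\Big).$$

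*(b) Suppose $-Z\preceq H(x)\preceq LI$ for a known matrix $0\preceq Z\preceq\rho I$, where $0<\rho\le L$. Define $S$ using $H+Z$ in place of $H$. For $\varepsilon^2\le\rho\Delta$, a point with $\mathbb E\|\nabla F^{2\rho}(x)\|^2\le\varepsilon^2$ is reached with*

$$N=O\Big(\frac{\sqrt{\rho L}\,\Delta}{\varepsilon^2}\Big),\qquad V=O\Big(\frac{S\sqrt\rho\,\Delta}{\varepsilon^2}\log^3\frac{2L}\rho\Big),\qquad K=O\Big(N+\frac{\rho\Delta\sigma^2}{m\varepsilon^4}\Big).$$

### 4.5 Lower Bounds

In each round of a *block protocol*, a set of blocks is chosen, possibly adaptively, and the workers exchange vectors supported on those blocks. The round costs their total size. Local steps between rounds are allowed.

A worker *knows* a coordinate once that coordinate has been nonzero in one of its gradients or received messages. The protocol is *zero-respecting* (Carmon et al. 2020) if each worker's queries and messages are supported on coordinates it knows, and the output is supported on coordinates known to some worker. Started at $x_0=0$, FedAvg, the algorithm of Lee et al., and Algorithm 1 with block masks are all of this kind.

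**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for even $m$. In both parts the instance satisfies Assumptions 1–3 and (2), and has a minimizer of norm at most $B$.*

*(a) Let all blocks have size $b\ge N+2$, and let $\max_cs_c\le\sqrt L\le\sum_cs_c$. Every zero-respecting block protocol with at most $N$ rounds, volume at most $V$, and at most $K$ gradients per worker has, on some instance, expected error at least*

$$c_0\min\left\{LB^2,\ \frac{LB^2}{N^2}+\frac{S^2B^2}{V^2}+\frac{\sigma B}{\sqrt{mK}}\right\}.$$

*(b) Let the blocks be single coordinates with $s_c=S/d$, and let $V$ be an integer with $S/\sqrt L\le V\le d/16$. Consider any randomized protocol whose output is produced by a fixed worker that receives a $V$-bit transcript. On some instance with $\sigma=0$, its expected error is at least $c_0S^2B^2/V^2$.*

The condition on $L$ in (a) always holds for the smallest valid constants, because $\max_c\|P_cAP_c\|\le\|A\|\le\sum_c\|P_cAP_c\|$ for $A\succeq0$.

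**Remark 6.** (the latency trade-off) Consider the bandwidth budget of Lee et al., namely $d$ numbers per $\tau$ gradient evaluations. Split it into $J$ equal messages, where $J$ divides $\tau$ and $d$, and put $R=K/\tau$. There are $JR\ge4$ message slots.

Take $h=\tau/J$, a power of two $N\in(JR/4,JR/2]$, and hard volume $Rd/2$. Let long messages occupy several slots. At most $N+JR/2\le JR$ slots are used, and the error is

$$O\left(\Big[\frac L{J^2}+\frac{S^2\log^6(JR)}{d^2}\Big]\frac{B^2}{R^2}+\frac{\sigma B}{\sqrt{mK}}\right).$$

Up to logarithms, $J$ small messages are worth $J$ full synchronizations until $J\approx d\sqrt L/S$. By Theorem 3(a), further splitting does not help in the worst case. A periodic protocol has $N=R$ and must pay $LB^2/R^2$.

## 5 Comparison of Guarantees

This paper has no experiments. Table 1 compares guarantees for convex objectives with $H(x)\preceq M$, a class that includes logistic regression. The last column takes $LB^2/\varepsilon=d$ and a matrix $M$ with eigenvalues $L/k^2$ whose eigenvectors have entries $\pm d^{-1/2}$.

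**Table 1.** Volume needed for error $\varepsilon$, up to constants.

| Method | Gradients | Volume | Example |
|---|---|---|---|
| Accelerated SGD, full averaging (Lan 2012) | stochastic | $d\sqrt L\,B/\sqrt\varepsilon$ | $d^{3/2}$ |
| CORE-GD (Yue et al. 2023b) | exact | $\operatorname{tr}(M)B^2/\varepsilon$ | $d$ |
| Accelerated coordinate descent (Allen-Zhu et al. 2016) | exact | $\sum_c\sqrt{M_{cc}}\,B/\sqrt\varepsilon$ | $d$ |
| RS-NAG (Omiya et al. 2026) | exact | $\sqrt{d\operatorname{tr}M}\,B/\sqrt\varepsilon$ | $d$ |
| **Algorithm 1** | stochastic | $\operatorname{tr}(M^{1/2})\,B\log^3N/\sqrt\varepsilon$ | $\sqrt d\log^4d$ |

At these volumes, the three middle methods use order $d$ rounds in the example. Algorithm 1 uses order $\sqrt d$.

## 6 Related Work

**Sketching under Spectral Decay** – The closest work is that of Yue et al. (2023a,b), who introduced $\operatorname{tr}H^{1/2}$ as a complexity measure for zeroth-order and distributed optimization. Their CORE-AGD states $\tilde O(\sqrt{L/\mu})$ rounds and $\tilde O(\operatorname{tr}H^{1/2}/\sqrt\mu)$ volume for quadratics with exact gradients. Our Gaussian mask is their sketch. Theorem 2 removes both restrictions and also works with ordinary parameter blocks.

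**Coordinate Methods and Compression** – Sampling in proportion to $\sqrt{L_c}$ is due to Allen-Zhu et al. (2016) and Nesterov and Stich (2017). Safaryan et al. (2021) and Omiya et al. (2026) use smoothness matrices for sketched methods. Iosub and Levy (2026) keep uplink compression out of the leading statistical term by compressing a momentum estimator. Their rate is not accelerated and depends on the compression ratio. Tyurin (2025) proves limits on random sparsification for non-convex problems without curvature structure.

**Borrowed Tools** – The dyadic decomposition is the binary tree mechanism of private counting (Dwork et al. 2010; Chan et al. 2011). Ridge leverage comes from kernel approximation (Alaoui and Mahoney 2015). Chorobura and Necoara (2024) run coordinate descent on Moreau envelopes, whereas our envelopes appear only in the analysis. For quadratics, multilevel sketches appear in Dereziński et al. (2025). The slowly varying coefficients $\theta_j$ are related in spirit to the long-memory methods of Yarotsky (2025). Theorem 3(a) uses Nesterov's (2004) chain with the odd–even split of Arjevani and Shamir (2015).

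## 7 Conclusion

For smooth convex objectives, partial averaging can meet the round, volume, and sample requirements in one run. The square root of the Hessian determines how much must be averaged.

Several questions remain. We do not know whether the factor $\log^3N$ in the volume, or the $O(\log N)$ stored vectors, can be avoided. For $V>d/16$ our volume lower bound covers only zero-respecting block protocols. We also do not claim that the non-convex bound is optimal.

---

# Appendix

## A Preliminaries

**Notations** – Put

$$g_t=\frac1m\sum_ig_t^i,\qquad \bar\sigma^2=\frac{\sigma^2}{mh},\qquad G(I)=\sum_{t\in I}t\,g_t.$$

The errors $g_t-\nabla F(y_t)$ are martingale differences with conditional variance at most $\bar\sigma^2$. Since $\nabla F$ is Lipschitz, induction shows that all iterates are square integrable.

For $0\le j\le D$, let

$$E_j=\sum_I\mathbb E\|G(I)\|^2,$$

where $I$ runs over the dyadic intervals of length $2^j$ in $(0,N]$.

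Define the affine functions

$$l_t(z)=F(y_t)+\langle\nabla F(y_t),z-y_t\rangle,\qquad \bar l_r=\frac1{W_r}\sum_{t\in I_r^+}t\,l_t.$$

By convexity, both lie below $F$.

Theorem 1 rests on three lemmas, each under its hypotheses.

**Lemma 1.** (anchor) *For $1\le r<N$ and $j=j(r)$,*

$$\begin{aligned}w_r\,\mathbb E\,\bar l_r(p_r)\le{}& w_r\,\mathbb EF(x_r)-\eta\theta_j\,\mathbb E\langle G(I_r^-),G(I_r^+)\rangle\\&+\eta\delta_j\Big(\mathbb E\|G(I_r^-)\|^2+\mathbb E\|G(I_r^+)\|^2+\bar\sigma^2\sum_{t\in I_r^+}t^2\Big).\end{aligned}$$

**Lemma 2.** (descent) $\ \mathbb EF(x_t)\le\mathbb EF(y_t)-5\eta\,\mathbb E\|g_t\|^2+8\eta\bar\sigma^2$.

**Lemma 3.** (weights) *We have $A_t/2\le\Lambda_t\le A_t$ for all $t$, $w_t\le\Lambda_t$ for $t<N$, and $\Lambda_N=A_N$.*

## B Convergence Analysis

### B.1 Proof of Theorem 1

By (1), the coefficients defining $y_t$ sum to one. Since $l_t$ is affine and $l_t(y_t)=F(y_t)$,

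$$\Lambda_tF(y_t)=(\Lambda_{t-1}-w_{t-1})\,l_t(x_{t-1})+t\,l_t(x_0)+\sum_{r:\,t\in I_r^+}\frac{t\,w_r}{W_r}\,l_t(p_r).$$

The first coefficient is nonnegative by Lemma 3. Use $l_t\le F$ in that term and sum over $t$:

$$\sum_{t=1}^N\Lambda_tF(y_t)\le\sum_{t=1}^{N-1}(\Lambda_t-w_t)F(x_t)+\underbrace{\sum_{t=1}^Nt\,l_t(x_0)}_{T_1}+\underbrace{\sum_{r=1}^{N-1}w_r\bar l_r(p_r)}_{T_2}.\tag{5}$$

**Bounding $T_1$** – We have $l_t(x_0)\le F(z)+\langle\nabla F(y_t),x_0-z\rangle$. Unbiasedness and Young's inequality give

$$\mathbb ET_1\le A_NF(z)+\mathbb E\langle G((0,N]),x_0-z\rangle\le A_NF(z)+\frac\eta2E_D+\frac{\|x_0-z\|^2}{2\eta}.\tag{6}$$

**Bounding $T_2$** – At level $j$, the intervals $I_r^\pm$ list each dyadic interval of length $2^j$ once. Hence

$$\sum_{j(r)=j}\big(\mathbb E\|G(I_r^-)\|^2+\mathbb E\|G(I_r^+)\|^2\big)=E_j,\qquad \sum_{j(r)=j}\mathbb E\langle G(I_r^-),G(I_r^+)\rangle=\frac{E_{j+1}-E_j}2.$$

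Since $\theta_{j-1}=\theta_j+2\delta_j$, the gradient terms of Lemma 1 at level $j$ sum to

$$-\frac{\eta\theta_j}2(E_{j+1}-E_j)+\eta\delta_jE_j=\frac\eta2\big(\theta_{j-1}E_j-\theta_jE_{j+1}\big).$$

These terms telescope over $j$. Using $\theta_{-1}\le2$, $\theta_{D-1}=1$ and $\sum_j\delta_j\le\frac12$, we obtain

$$\mathbb ET_2\le\sum_{r=1}^{N-1}w_r\,\mathbb EF(x_r)+\eta E_0-\frac\eta2E_D+\frac{\eta\bar\sigma^2}2\sum_{t=1}^Nt^2.\tag{7}$$

**Final result** – Lemma 3 gives $t^2/4\le\Lambda_t\le t^2$. Also $E_0=\sum_tt^2\,\mathbb E\|g_t\|^2$. Lemma 2 therefore implies

$$\sum_{t=1}^N\Lambda_t\,\mathbb EF(x_t)\le\sum_{t=1}^N\Lambda_t\,\mathbb EF(y_t)-\eta E_0+8\eta\bar\sigma^2\sum_{t=1}^Nt^2.\tag{8}$$

Combine (5)–(8). The terms $E_0$, $E_D$, and $\mathbb EF(x_t)$ for $t<N$ cancel, leaving

$$A_N\big(\mathbb EF(x_N)-F(z)\big)\le\frac{\|x_0-z\|^2}{2\eta}+\frac{17}2\eta\bar\sigma^2\sum_{t=1}^Nt^2.$$

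Finally, $A_N\ge N^2/2$, and $\sum_tt^2=A_N(2N+1)/3\le\frac56NA_N$ for $N\ge2$. This proves (3). ∎

### B.2 Proof of Lemma 1

We use two further lemmas, proved in Section B.4.

**Lemma 4.** (envelope) *We have $F^\nu\le F$. The envelope is $C^2$, and $\nabla^2F^\nu(x)=\nu H(H+\nu I)^{-1}$ with $H$ evaluated at the proximal point of $x$. If $l\le F$ is affine with slope $g$, then for every $x$,*

$$l(x)\le F^\nu(x)+\frac{\|g\|^2}{2\nu}.\tag{9}$$

**Lemma 5.** (masks) *For fixed $x,v$ and a level-$j$ mask $\mathcal C$,*

$$\mathbb EF^{\nu_j}(x+\mathcal Cv)\le F^{\nu_j}(x+v)+\frac{\delta_j^2\nu_j}{16}\|v\|^2.\tag{10}$$

*For a level-$0$ mask we also have*

$$\mathbb EF(x+\mathcal Cv)\le F(x+v)+\frac{\|v\|^2}{64\eta}.\tag{11}$$

Fix $r$, and abbreviate $\nu=\nu_j$ and $G^\pm=G(I_r^\pm)$. Put

$$\Gamma=\sum_{t\in I_r^+}t\,\nabla F(y_t),\qquad v=-\frac{\eta\theta_jW_r}{w_r}G^-.$$

Then $p_r=x_r+\mathcal C_rv$, and $\bar l_r$ has slope $\Gamma/W_r$. Applying (9) at the point $p_r-v$ gives

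$$w_r\bar l_r(p_r)\le w_rF^\nu(x_r-v+\mathcal C_rv)+\frac{w_r\|\Gamma\|^2}{2\nu W_r^2}-\eta\theta_j\langle\Gamma,G^-\rangle.\tag{12}$$

This inequality holds for every outcome, so it does not matter that $\bar l_r$ depends on $\mathcal C_r$.

The mask $\mathcal C_r$ is independent of $(x_r,v)$. By (10) and $F^\nu\le F$,

$$\mathbb EF^\nu(x_r-v+\mathcal C_rv)\le\mathbb EF(x_r)+\frac{\delta_j^2\nu}{16}\,\mathbb E\|v\|^2.\tag{13}$$

Every $t\in I_r^+$ lies in $[r+1,2r]$, so $2^j(r+1)\le W_r\le2^{j+1}r$. Since $\eta\nu=1/(2\cdot4^j)$, it follows that

$$1\le\frac{\eta\nu W_r^2}{A_r}\le4.$$

Together with $w_r=\delta_jA_r$ and $\theta_j\le2$, this yields

$$w_r\frac{\delta_j^2\nu}{16}\|v\|^2=\frac{\eta\delta_j\theta_j^2}{16}\cdot\frac{\eta\nu W_r^2}{A_r}\|G^-\|^2\le\eta\delta_j\|G^-\|^2$$

and

$$\frac{w_r\|\Gamma\|^2}{2\nu W_r^2}\le\frac{\eta\delta_j}2\|\Gamma\|^2\le\eta\delta_j\big(\|G^+\|^2+\|G^+-\Gamma\|^2\big).$$

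The vector $G^+-\Gamma$ is a sum of martingale differences from rounds after $r$. Therefore

$$\mathbb E\|G^+-\Gamma\|^2\le\bar\sigma^2\sum_{t\in I_r^+}t^2,\qquad \mathbb E\langle\Gamma,G^-\rangle=\mathbb E\langle G^+,G^-\rangle.$$

Take expectations in (12) and substitute (13) and these bounds. ∎

### B.3 Proof of Lemma 2

Condition on $y_t$ and $g_t$, and apply (11) with $v=-8\eta g_t$. Then use $L$-smoothness:

$$\mathbb EF(x_t)\le\mathbb EF(y_t)-8\eta\,\mathbb E\|\nabla F(y_t)\|^2+(32L\eta^2+\eta)\,\mathbb E\|g_t\|^2.$$

The last coefficient is at most $3\eta$. The claim follows from $\mathbb E\|\nabla F(y_t)\|^2\ge\mathbb E\|g_t\|^2-\bar\sigma^2$. ∎

### B.4 Proof of Other Lemmas

**Proof of Lemma 3.** Summing (1) gives

$$\Lambda_t=A_t-\sum_{r=1}^{t-1}w_r\Big(1-\frac1{W_r}\sum_{t'\in I_r^+,\ t'\le t}t'\Big).$$

Each bracket lies in $[0,1]$ and vanishes once $t\ge\max I_r^+$. The intervals $I_r^+$ of one level are disjoint, so each level has at most one nonzero term. The subtracted sum is therefore at most $\sum_j\delta_jA_t\le A_t/2$, and it vanishes at $t=N$. Finally, $w_t\le A_t/2\le\Lambda_t$. ∎

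**Proof of Lemma 4.** Taking $z=x$ in the definition gives $F^\nu\le F$. Replacing $F$ by $l$ gives $F^\nu(x)\ge l(x)-\|g\|^2/(2\nu)$, which is (9).

The proximal map $\pi$ is the inverse of $z\mapsto z+\nabla F(z)/\nu$. By the inverse function theorem it is $C^1$, with derivative $(I+H(\pi(x))/\nu)^{-1}$. Differentiating $\nabla F^\nu(x)=\nu(x-\pi(x))$ gives the Hessian formula. ∎

**Proof of Lemma 5.** Let $\phi$ be convex and $C^2$ with bounded Hessian.

*Block masks.* Put $\beta_c=\sup\|P_c\nabla^2\phi\,P_c\|$. We can write $\mathcal Cv-v=\sum_c\xi_c$, where the $\xi_c$ are independent, have mean zero, and are supported on their blocks. Their second moments are $\mathbb E\|\xi_c\|^2=(q_c^{-1}-1)\|P_cv\|^2$.

Add the $\xi_c$ one at a time and apply Taylor's theorem at each step. The linear terms have mean zero, so

$$\mathbb E\phi(x+\mathcal Cv)\le\phi(x+v)+\frac12\sum_c\beta_c(q_c^{-1}-1)\|P_cv\|^2.\tag{14}$$

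*Gaussian masks.* Put $\beta=\sup\operatorname{tr}\nabla^2\phi$, and assume $v\ne0$. Write $\mathcal Cv=\chi v+\xi$, where $\chi=\sum_l\langle a_l,v\rangle^2/(k\|v\|^2)$ has mean $1$ and variance $2/k$.

Given the inner products $\langle a_l,v\rangle$, the vector $\xi$ is a centered Gaussian with covariance $\Sigma\preceq(\chi\|v\|^2/k)I$. Under this conditioning, Gaussian integration by parts gives

$$\frac{d}{du}\mathbb E\phi(x+\chi v+\sqrt u\,\xi)=\frac12\mathbb E\operatorname{tr}(\Sigma\nabla^2\phi)\le\frac{\beta\chi\|v\|^2}{2k}.$$

Since $\phi$ is $\beta$-smooth, we also have $\mathbb E\phi(x+\chi v)\le\phi(x+v)+\beta\|v\|^2/k$. Integrating over $u\in[0,1]$ and combining the two bounds,

$$\mathbb E\phi(x+\mathcal Cv)\le\phi(x+v)+\frac{3\beta}{2k}\|v\|^2.\tag{15}$$

*Proof of (10).* For $\phi=F^{\nu_j}$, Lemma 4 gives $\beta_c\le\nu_j\ell_c(\nu_j)$ and $\beta\le\nu_jd_{\rm eff}(\nu_j)$. The hypotheses on $q_{c,j}$ and $k_j$ turn (14) and (15) into (10).

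*Proof of (11).* Since $L\le\nu_0$, we have $H\preceq2\nu_0H(H+\nu_0I)^{-1}$. Thus for $\phi=F$ and $j=0$, the same bounds on $\beta_c$ and $\beta$ hold with an extra factor $2$. The error coefficient is at most $\delta_0^2\nu_0/8\le1/(64\eta)$. ∎

## C Communication Cost

### C.1 Proof of Theorem 2

For $\lambda\ge0$ we have $\lambda/(\lambda+\nu)\le\sqrt\lambda/(2\sqrt\nu)$. Hence $H(H+\nu I)^{-1}\preceq H^{1/2}/(2\sqrt\nu)$, and

$$\frac{8\ell_c(\nu_j)}{\delta_j^2}\le16\sqrt2\,D^22^js_c\sqrt\eta\le24D^22^js_c\sqrt\eta.$$

So Theorem 1 applies.

Step 3 uses $N$ masks of level $0$, and Step 4 uses $N/2^{j+1}$ masks of level $j$. The expected volume is at most

$$24D^2S\sqrt\eta\,\Big(N+\sum_{j=0}^{D-1}\frac N{2^{j+1}}2^j\Big)\le36D^3NS\sqrt\eta\le V.$$

In the first term of (3), bound $1/\eta$ by the sum of the reciprocals of its three candidate values. In the second term, bound $\eta$ by the third value. The two noise contributions total $2\sqrt8\,\sigma B/\sqrt{mK}\le6\sigma B/\sqrt{mK}$, which gives (4).

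For Gaussian masks, the same matrix inequality gives $24d_{\rm eff}(\nu_j)/\delta_j^2\le72D^22^jS\sqrt\eta$. There are fewer than $2N$ masks, so rounding their sizes up adds less than $2N$ to the volume. ∎

### C.2 Proof of Corollary 1

Each run uses $N_0$ rounds and the probabilities $q_{c,j}$ of Theorem 2, with the value of $\eta$ given below. Its expected volume is at most $36N_0S\sqrt\eta\log_2^3N_0$.

**Part (a)** – Take $\eta=1/(16L)$, and let $N_0$ be the least power of two with $N_0^2\ge128L/\mu$. Suppose a run starts with expected error at most $\Delta_k=2^{-k}\Delta$. Strong convexity and (3) bound its expected final error by

$$\frac{\Delta_k}4+\frac{N_0\sigma^2}{2Lmh}.$$

This is at most $\Delta_k/2$ for $h=1+\lfloor2N_0\sigma^2/(Lm\Delta_k)\rfloor$. Summing the costs of $\lceil\log_2(\Delta/\varepsilon)\rceil$ runs proves (a).

**Part (b)** – From the current point $x_0$, run the algorithm on

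$$\tilde F(x)=F(x)+\tfrac12(x-x_0)^\top Z(x-x_0),$$

which is convex and $2L$-smooth. Take $\eta=1/(32L)$, the least power of two $N_0$ with $N_0^2\ge64L/\rho$, and $h=1+\lfloor4\rho N_0\sigma^2/(Lm\varepsilon^2)\rfloor$.

Let $z$ minimize the $\rho$-strongly convex function $F+\rho\|\cdot-x_0\|^2$. Then $\nabla F^{2\rho}(x_0)=2\rho(x_0-z)$. Since $F\le\tilde F$, inequality (3) gives

$$\mathbb EF(x_{N_0})\le F(z)+\rho\|z-x_0\|^2+\frac{\varepsilon^2}{16\rho}\le F(x_0)-\frac{\|\nabla F^{2\rho}(x_0)\|^2}{8\rho}+\frac{\varepsilon^2}{16\rho}.$$

Sum this over $\lceil16\rho\Delta/\varepsilon^2\rceil$ consecutive runs, and output the starting point of a uniformly random run. Multiplying the cost of one run by the number of runs proves (b). ∎

## D Lower Bounds

### D.1 Proof of Theorem 3(a)

**The instance** – Greedily form disjoint groups of blocks, closing a group $g$ as soon as $\bar s_g=\sum_{c\in g}s_c$ reaches $\sqrt L$. Each group has $\bar s_g\le2\sqrt L$, and the leftover blocks have sum below $\sqrt L$. The number $n'\ge1$ of groups therefore satisfies

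$$n'\ge\frac{\sum_cs_c}{3\sqrt L}=\frac S{3b\sqrt L}.$$

Write $x_{(c)}\in\mathbb R^b$ for block $c$ of $x$, and define

$$U_gx=\sum_{c\in g}\sqrt{s_c/\bar s_g}\;x_{(c)}.$$

The rows of all the maps $U_g$ together are orthonormal.

Let $Q=2+\lfloor\min\{N,\,6V\sqrt L/S\}\rfloor\le b$ and $a=B/\sqrt{n'Q}$. With the convention $z_0=a$, set

$$f(z)=\frac L8\sum_{k=1}^Q(z_k-z_{k-1})^2,\qquad F(x)=\sum_gf(U_gx).$$

Half of the workers hold twice the terms with odd $k$. The others hold twice the terms with even $k$. Gradients are exact.

The minimum is $0$ and is attained at a point of norm $B$. The Hessian is at most $L$ times the projection $\sum_gU_g^\top U_g$. For $c\in g$ this gives $\|P_cH^{1/2}P_c\|\le\sqrt L\,s_c/\bar s_g\le s_c$, so (2) holds.

**Rounds and volume** – Call the *progress* of group $g$ the largest $k$ such that some worker knows coordinate $k$ of a block in $g$. It is initially $0$.

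No worker holds two consecutive terms of a chain. Progress therefore increases by at most one in any period during which no block of $g$ is communicated. Communication itself does not increase it. If $e_g$ rounds involve $g$, its final progress is at most $e_g+1$.

We have $e_g\le N$ and $\sum_ge_g\le V/b$. At least half of the groups thus satisfy

$$e_g\le\Big\lfloor\min\Big\{N,\frac{2V}{bn'}\Big\}\Big\rfloor\le Q-2.$$

For each such group, the output $\hat x$ has $(U_g\hat x)_Q=0$. Cauchy–Schwarz gives $f(U_g\hat x)\ge La^2/(8Q)$. Consequently

$$F(\hat x)\ge\frac{LB^2}{16Q^2}=\Omega\Big(\min\Big\{LB^2,\ \frac{LB^2}{N^2}+\frac{S^2B^2}{V^2}\Big\}\Big).$$

**Samples** – Let $e$ be the first row of $U_1$, and let $\lambda=\min\{L,\ \sigma/(2B\sqrt{mK})\}$. Give every worker the same one of the two functions $\frac\lambda2(\langle e,x\rangle\mp B)^2$, with gradient noise $\mathcal N(0,\sigma^2ee^\top)$. Both functions satisfy (2), by the argument above.

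The Kullback–Leibler divergence between the two laws of all observations is at most $2mK\lambda^2B^2/\sigma^2\le\frac12$. By Pinsker's inequality, on one of the two instances $\langle e,\hat x\rangle$ fails to have the correct sign with probability at least $\frac14$. The expected error there is at least $\lambda B^2/8$.

Taking the harder of the two constructions proves (a). ∎

### D.2 Proof of Theorem 3(b)

Put $k=16V\le d$. Choose $k$ disjoint sets of $\lfloor d/k\rfloor$ coordinates, with normalized indicator vectors $e_1,\dots,e_k$. Let

$$a=\frac B{\sqrt k},\qquad \sqrt\lambda=\frac S{2k},\qquad \psi(t)=a\sqrt{a^2+t^2}-a^2.$$

For a uniformly random $\omega\in\{\pm1\}^k$, define

$$F(x)=\lambda\sum_{g=1}^k\psi\big(\langle e_g,x\rangle-a\omega_g\big).$$

The minimum is $0$ and is attained at a point of norm $B$. Since $0\le\psi''\le1$, we have $H\preceq\lambda\sum_ge_ge_g^\top\preceq LI$ and

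$$(H^{1/2})_{cc}\le\frac{\sqrt\lambda}{\lfloor d/k\rfloor}\le\frac Sd.$$

The gradients are bounded, so this instance also falls under Remark 5.

Give $2F$ to half of the workers and the zero function to the others, including the output worker. Fix the protocol's randomness. The output then takes at most $2^V$ values as $\omega$ varies.

For a fixed point $x$, call index $g$ *wrong* if $\omega_g\langle e_g,x\rangle\le0$. By Hoeffding's inequality, at most $k/4$ indices are wrong with probability at most $\exp(-k/8)$. A union bound over the possible outputs shows that the actual output has more than $k/4$ wrong indices with probability at least

$$1-2^V\exp(-2V)\ge\frac12.$$

Each wrong index contributes at least $(\sqrt2-1)\lambda a^2$. Averaged over $\omega$ and the protocol's randomness, the error is therefore at least

$$\frac{\lambda B^2}{20}=\frac{S^2B^2}{20\,(32V)^2}.$$

Some fixed $\omega$ has at least this expected error. ∎
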